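# Strongly Convex Decentralized SGD Can Overfit at the Nonconvex Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Li and Wang (2021) bounded the uniform stability of projected decentralized stochastic gradient descent (D-SGD) by the centralized rate plus a network term that does not shrink with the sample size. We determine the correct network term for their diminishing step sizes. Consider $m$ nodes with $n$ samples each, mixing time $\tau$, and $B$-Lipschitz, $\nu$-strongly convex losses with condition number $\kappa$. With step size $1/(\nu(t+1))$, the worst-case stability over all horizons is

$$\Theta_\kappa\Big(\frac{B^2}{\nu mn}\min\big\{\tau^{\kappa},\,(m\tau)^{\frac{\kappa}{\kappa+1}},\,mn\big\}\Big).$$

We prove matching bounds at every horizon, also for general convex losses. Until the network mixes, these rates equal the rate known for nonconvex losses. The same exponent governs the actual generalization error on i.i.d. data, in the convex case and whenever $\kappa\ge3$.

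## 1 Introduction

Algorithmic stability (Bousquet and Elisseeff 2002) sharply separates convex from nonconvex training. Suppose SGD runs for $T$ steps with step sizes of order $1/t$. The stability bounds of Hardt, Recht and Singer (2016) are then independent of $T$ for strongly convex losses, logarithmic for convex losses, and polynomial for nonconvex losses.

Sun, Li and Wang (2021) extended the three bounds to D-SGD with projection onto a ball. Each acquires a network term, and they concluded that decentralization hurts stability. Le Bars et al. (2024) recovered the centralized convex bounds when every step is small compared with every self-weight of the mixing matrix.

The diminishing schedules of Sun et al. are chosen without reference to the network, so they need not meet this condition. We ask how far the bounds for these schedules can be improved. The network term can be made to vanish as $1/n$, but it cannot be removed. Its exponent is the one from the *nonconvex* theorem.

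### 1.1 Contributions

1. *Sharp stability of D-SGD.* We determine the worst-case uniform stability for convex and strongly convex losses, as a function of $m$, $n$, $T$ and the mixing time (Theorems 1 and 2). Quadratic losses on a disc attain the bounds.

2. *Ergodic averaging.* Averaging the iterates does not remove the network term. This disproves the second bound in Proposition 1 of Sun et al.

3. *More clients can hurt.* On the complete bipartite graph with standard weights, the worst-case stability bound grows polynomially with the number of clients, although each client brings new data (Proposition 2).

4. *Overfitting on i.i.d. data.* For every $\kappa>1$, D-SGD on four nodes can have constant generalization error after polynomially many steps. For $\kappa\ge3$, and for general convex losses, our exponent is optimal (Theorem 3).

## 2 Prior Art

We discuss upper bounds for D-SGD first, and then lower bounds.

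**Decentralized optimization and its stability.** D-SGD goes back to Nedić and Ozdaglar (2009) and Lian et al. (2017). Yuan, Ling and Yin (2016) identified the step-size threshold $(1+\lambda_{\min}(W))/L$, above which decentralized gradient descent can diverge. Our constructions use the oscillation behind that threshold.

Richards and Rebeschini (2020) proved graph-independent stability when the gradient step precedes averaging. For the update studied here, Le Bars et al. (2024) obtained the centralized convex bound if $\alpha_t\le2\min_iw_{ii}/L$. For nonconvex losses and $\alpha_t\le c/(t+1)$, their bound has order $(mT)^{cL/(cL+1)}/(mn)$. Zhu et al. (2022) and Zeng and Lei (2025) gave upper bounds under weaker regularity assumptions.

The closest recent bounds for our schedules are those of Wang et al. (2026). Their network term has order $C_\lambda$ for convex losses and $C_\lambda\ln T/T$ for strongly convex losses, where $C_\lambda$ has order $(1-\lambda)^{-2}$ as $\lambda\to1$. Neither term decreases with $n$.

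**Lower bounds on stability and generalization.** Zhang et al. (2022) showed that the convex and strongly convex bounds for centralized SGD are tight. Bassily et al. (2020) treated nonsmooth losses. Liang et al. (2026) gave a lower bound for push-sum on imbalanced directed graphs, whereas our networks are symmetric.

Theorem 3 borrows two devices from nonsmooth convex optimization. One is to index directions by subsets of the data domain (Shalev-Shwartz et al. 2010; Feldman 2016; Amir, Koren and Livni 2021). The other is to record the sample in the iterate (Livni 2024; Schliserman, Sherman and Koren 2025). It also uses a standard tensor-product feature map (see Stoudenmire and Schwab 2016). Here these devices must work with smooth, strongly convex losses, and the network supplies the amplification.

## 3 Setup

### 3.1 Stability and Generalization

Let $R$ and $R_S$ be the population and empirical risks of a loss $f(x;\xi)$. For a randomized algorithm $\mathcal A$, define

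$$\epsilon_{\rm gen}=\mathbb E_{S,\mathcal A}\big[R(\mathcal A(S))-R_S(\mathcal A(S))\big],\qquad \epsilon_{\rm stab}=\sup_{S,S',\xi}\mathbb E_{\mathcal A}\big[f(\mathcal A(S);\xi)-f(\mathcal A(S');\xi)\big].$$

In the first expression $S$ is i.i.d. In the second, $S$ and $S'$ differ in one sample. One always has $|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}$ (Hardt et al. 2016).

### 3.2 Problem Formulation

Each of $m$ nodes stores $n$ samples. Let $P$ be the $m\times m$ matrix with all entries $1/m$.

**Definition 1 (Mixing matrix and mixing time).** A mixing matrix $W=[w_{il}]$ is symmetric, doubly stochastic, and positive exactly on the diagonal and on the edges of a connected graph. We write

$$\lambda=\|W-P\|_{\rm op},\qquad \tau(W)=\min\{t\ge1:\|W^t-P\|_{1\to1}\le1/2\}.$$

Thus $\tau(W)$ is the usual total-variation mixing time. Since $\lambda^t\le\|W^t-P\|_{1\to1}\le\sqrt m\lambda^t$,

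$$\frac1{2(1-\lambda)}\le\tau(W)\le\Big\lceil\frac{\ln(2\sqrt m)}{1-\lambda}\Big\rceil.\tag{1}$$

All nodes start at a common point of $V$. In each iteration, node $i$ draws one of its samples $\xi^t(i)$, uniformly and independently, and sets

$$x^{t+1}(i)=\mathrm{Proj}_V\Big(\sum_lw_{il}x^t(l)-\alpha_t\nabla f(x^t(i);\xi^t(i))\Big),\qquad\alpha_t=\frac c{t+1}.$$

The output is $x^T=\frac1m\sum_ix^T(i)$. We keep the assumptions of Sun et al. All properties of the loss, including convexity, are required on $V$.

**Assumption 1.** Each $f(\cdot;\xi)$ is nonnegative and differentiable, with $\|\nabla f\|\le B$.

**Assumption 2.** Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 3.** $V$ is a closed Euclidean ball, of radius $r$.

**Notation.** Put $b=cL$. Given an integer bound $\tau\ge1$ on the mixing time, put

$$H=\min\{T,\tau\},\qquad\Gamma_b(t)=\min\big\{t^b,\ (mt)^{\frac b{b+1}},\ mn\big\}.$$

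The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $b$, unless stated otherwise. The same holds for $C$, $m_0$ and $n_0$.

## 4 Stability of D-SGD

### 4.1 General Convexity

**Theorem 1.** *Let the losses be convex, let Assumptions 1–3 hold, and let $\tau(W)\le\tau$. Then*

$$\epsilon_{\rm stab}\lesssim B(cB+r)\,\frac{\ln(eT)+\Gamma_b(H)}{mn}.$$

*For all $m\ge2$, $n\ge n_0$ and $T,\tau\ge1$, the supremum over such problems with $r\le cB$ satisfies*

$$\sup\epsilon_{\rm stab}\asymp cB^2\min\Big\{1,\frac{\ln(eT)+\Gamma_b(H)}{mn}\Big\}.$$

The theorem holds for every $b>0$. In particular, it covers schedules whose steps all lie far below $2/L$.

The lower bound has a simple source. If $W$ has the eigenvalue $-(1-\gamma)$, then a direction of curvature $L$ is multiplied by $-(1-\gamma+\alpha_tL)$ in that mode. For about $1/\gamma$ steps, this gives the growth that curvature $-L$ would give in centralized SGD. The oscillation itself cancels in the network average, but the curved boundary of $V$ turns it into a displacement that does not cancel.

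Sun et al. also consider the output $\mathrm{ave}(x^T)=\sum_{t=1}^{T-1}\alpha_tx^t/\sum_{t=1}^{T-1}\alpha_t$. Denote its stability by $\epsilon_{\text{ave-stab}}$.

**Proposition 1.** *If $T\ge\max\{4,\tau^2\}$, both statements of Theorem 1 hold for $\epsilon_{\text{ave-stab}}$.*

Take $c=B=L=1$, $m=2$, $n=\lceil\sqrt\tau\rceil$ and $T=\tau^2$. The worst-case $\epsilon_{\text{ave-stab}}$ stays bounded away from zero as $\tau\to\infty$. Proposition 1 of Sun et al. (arXiv version) asserts the bound $\frac{B^2\ln T}{mn}+\frac{4B^2(1+B)}{\ln(T+1)}$. This tends to zero, so it cannot hold in general.

### 4.2 Strong Convexity

Here $c=1/\nu$, so $b$ is the condition number $\kappa=L/\nu$.

**Theorem 2.** *Let the losses be $\nu$-strongly convex, let Assumptions 1–3 hold, and let $\tau(W)\le\tau$. With $\alpha_t=1/(\nu(t+1))$,*

$$\epsilon_{\rm stab}\lesssim\frac{B^2}{\nu mn}\Big(1+\frac HT\,\Gamma_\kappa(H)\Big).$$

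*For all $\kappa\ge1$, $m\ge2$, $n\ge n_0$ and $T,\tau\ge1$, the supremum over such problems has this order.*

The worst case grows until $T\asymp\tau$, where it reaches the value in the abstract. It returns to the centralized order only at $T\asymp\tau\Gamma_\kappa(\tau)$. For $\kappa=1$, our example is simply mean estimation over a disc. It already loses a factor $\sqrt{m\tau}$ when $m\le\tau\le mn^2$.

The effect also occurs with standard weights.

**Proposition 2.** *Let $m\ge m_0$ be even and $n\ge n_0$. On the complete bipartite graph $K_{m/2,m/2}$, let each node give equal weight to itself and to each neighbor. In the setting of Theorem 2, the supremum over problems on this network and over $T$ satisfies*

$$\sup\epsilon_{\rm stab}\asymp\frac{B^2}\nu\min\Big\{1,\frac{m^{\frac{\kappa-1}{\kappa+1}}}n\Big\}.$$

### 4.3 Nonconvexity

Without convexity, Lemma 2 below gives

$$\epsilon_{\rm stab}\lesssim B(cB+r)\frac{\Gamma_b(T)}{mn}.\tag{2}$$

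This is essentially the bound of Hardt et al. (2016) and Le Bars et al. (2024). Theorems 1 and 2 show that convex quadratics attain it whenever $T\le\tau$ and $r\asymp cB$. Before the network mixes, convexity therefore does not improve the order of the worst case.

## 5 Generalization for Convex Problems

Uniform stability involves worst-case datasets, so a lower bound on it does not imply overfitting. We now bound $\epsilon_{\rm gen}$ itself from below.

Set $a=0$ in the setting of Theorem 1 and $a=1$ in that of Theorem 2. For $b>a$, define

$$p^*=\max\Big\{1,\ \frac14+\frac b{2(b-a)}\Big\},\qquad q^*=\frac b{b+p^*}.$$

**Theorem 3.** *Let $b>a$ and $0<q<q^*$, and let $\min\{n,T^q\}$ be sufficiently large in terms of $b$ and $q$. There is a problem in the corresponding setting, with $r\le cB$ and i.i.d. data, for which*

$$\epsilon_{\rm gen}\gtrsim cB^2\min\{1,T^q/n\}.$$

*Its graph is the four-cycle, and $1/(1-\lambda)\asymp T$. The constants depend only on $b$ and $q$.*

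In the convex case, and in the strongly convex case with $\kappa\ge3$, we have $q^*=b/(b+1)$. By (2), no larger exponent is possible. For every $\kappa>1$, taking $T=\lceil n^{1/q}\rceil$ gives $\epsilon_{\rm gen}\gtrsim B^2/\nu$. With the same loss and schedule but $W=P$, Theorem 2 gives $|\epsilon_{\rm gen}|\lesssim B^2/(\nu n)$.

## 6 Conclusion

We have determined the worst-case stability of projected D-SGD under the diminishing step sizes of Sun et al., and shown that its exponent reflects real overfitting. The lower bounds use an eigenvalue of $W$ near $-1$. After replacing $W$ by $(\mathbb I+W)/2$, the step-size condition of Le Bars et al. holds for all but the first $O(b)$ steps. A simple change of weights thus removes the source of the instability.

Three questions remain open: the optimal generalization exponent for $1<\kappa<3$, the dependence of the constants on $\kappa$, and whether the exponential dimension used in Theorem 3 can be made polynomial.

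---

# Supplementary Materials

## A Technical Lemmas

**Normalization.** Replace $f(x;\xi)$ by $f(cBx;\xi)/(cB^2)$. Step $t=1,2,\dots$ then has step size $1/t$, gradients have norm at most $1$, and the radius becomes $r/(cB)$, which we again call $r$. In the two convex settings, the losses become $a$-strongly convex and $b$-smooth, with $a\in\{0,1\}$. Errors are measured in units of $cB^2$.

For lower bounds, it suffices to use a ball of radius $1$ and gradients bounded by $2b+1$. Rescaling by $2b+1$ restores the gradient bound and costs only a constant.

Write $X_t$ for the collection of local iterates, and use a bar for averages over nodes. Put

$$|X|_1=\frac1m\sum_i\|X(i)\|,\qquad|X|_2=\Big(\frac1m\sum_i\|X(i)\|^2\Big)^{1/2},$$

so that $\|\bar X\|\le|X|_1\le|X|_2$. Let $\Lambda_T=\ln(eT)$ if $a=0$, and $\Lambda_T=1$ if $a=1$. For $1\le s\le t$ and fixed $\beta>0$, we often use

$$(t/s)^\beta\lesssim\prod_{j=s+1}^t(1+\beta/j)\le(t/s)^\beta,\qquad\prod_{j=s+1}^t(1-a/j)=(s/t)^a.$$

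**Lemma 1.** *Suppose two runs use the same samples in steps $s+1,\dots,t$, where $s\ge1$. Let $\Delta$ be their difference.*

*(i) Even without convexity, $|\Delta_t|_1\le(t/s)^b|\Delta_s|_1$.*

*(ii) In the convex settings, if $\tau(W)\le\tau$ and $s\ge t_*:=\lceil30(b+1)\tau\rceil$, then $|\Delta_t|_1\le2(s/t)^a|\Delta_s|_1$.*

**Lemma 2.** *Run D-SGD with common random indices on two datasets that differ in one sample. Then $\mathbb E|\Delta_T|_1\lesssim(1+r)\Gamma_b(T)/(mn)$. In the convex settings, if $\tau(W)\le\tau$, then also*

$$\mathbb E|\Delta_T|_1\lesssim(1+r)\frac{\Lambda_T+(H/T)^a\Gamma_b(H)}{mn}.$$

The next two lemmas concern the following problem in the plane, with $x=(y,z)$:

$$V=\{y^2+(z-1)^2\le1\},\quad x^0=0,\quad f(x;\xi)=\tfrac b2y^2+\tfrac a2z^2+\langle\xi,x\rangle+2,\quad\|\xi\|\le1.\tag{3}$$

If all samples are zero, the iterates stay at $0$. Let $S'$ contain just one nonzero sample. Testing at $\xi=(0,1)$ gives $\epsilon_{\rm stab}\ge\mathbb E\bar z_T$, where $\bar z_T$ comes from the run on $S'$. Note that $z\ge y^2/2\ge0$ on $V$.

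**Lemma 3.** *For $W=P$, there is such an $S'$ with $\mathbb E\bar z_t\gtrsim\min\{1,\Lambda_t/(mn)\}$ for all $t\ge1$.*

**Lemma 4.** *Let $0<\gamma\le1/2$ and $\tau(W)\le3/\gamma$. Suppose that $W\sigma=-(1-\gamma)\sigma$ for some $\sigma\in\{0,\pm1\}^m$ with $\ell\ge2$ nonzero entries, and that every $w_{il}\le2/\ell$. Put $N=\min\{T,\lfloor1/\gamma\rfloor\}$, and let $k$ be an integer with*

$$1\le k\le\min\{N/2,\ n/n_0\},\qquad\ell k^{b+1}\le(4N)^b.$$

*Then there is such an $S'$ with*

$$\mathbb E\bar z_t\ge\frac{C^{-1}\ell k(N/t)^a-C\Lambda_T}{mn}\qquad(N\le t\le T).$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

Projection is nonexpansive, so

$$\|\Delta_j(i)\|\le\sum_lw_{il}\|\Delta_{j-1}(l)\|+\frac bj\|\Delta_{j-1}(i)\|.\tag{4}$$

Averaging over $i$ and iterating proves (i).

For (ii), the map $x\mapsto\nabla f(x;\xi)-\frac{a+b}2x$ is $\frac{b-a}2$-Lipschitz on $V$. This follows from the Hessian bounds, after mollifying in the interior of $V$. We can therefore write

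$$\Delta_j=J_j(W-D_j/j)\Delta_{j-1},$$

where $J_j$ and $D_j$ are block diagonal, $\|J_j\|_{\rm op}\le1$, and $\|D_j-\frac{a+b}2\mathbb I\|_{\rm op}\le\frac{b-a}2$. Fix these linear maps, and let $U_{t,s}$ be their product over steps $s+1,\dots,t$. Each factor satisfies (4) on every input.

By (1), for $j\ge t_*$ the $j$th factor has Euclidean norm at most $\max\{1-a/j,\lambda+b/j\}=1-a/j$. Hence

$$\|U_{t,s}\|_{2\to2}\le(s/t)^a\qquad(s\ge t_*).\tag{5}$$

Put $s'=s+3\tau$. Since $\|W^{3\tau}-P\|_{1\to1}\le1/8$,

$$\big\|(W+\tfrac bs\mathbb I)^{3\tau}-P\big\|_{1\to1}\le\tfrac18+e^{1/10}-1\le\tfrac14.$$

By (4), for any $\Delta$ we can thus split $U_{s',s}\Delta=\Delta'+\Delta''$, node by node, so that

$$\max_i\|\Delta'(i)\|\le|\Delta|_1,\qquad|\Delta''|_1\le\tfrac14|\Delta|_1.$$

Let $M(s)=(t/s)^a\|U_{t,s}\|_{1\to1}$. If $t\le s'$, then $M(s)\le(s'/s)^{a+b}\le2$. Otherwise, applying (5) to $\Delta'$ gives $M(s)\le1.1\,(1+M(s')/4)$. Backward induction yields $M(s)\le2$. ∎

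### B.2 Proof of Lemma 2

Let $X^{(s)}$ be the run that uses $S'$ in steps up to $s$ and $S$ afterwards. The runs $X^{(s)}$ and $X^{(s-1)}$ coincide unless the changed sample is drawn at step $s$, which has probability $1/n$. In that case their distance after step $s$ is at most $2/(ms)$.

By Lemma 1(i) and the diameter of $V$,

$$\mathbb E|X^{(t)}_t-X^{(0)}_t|_1\le\min\Big\{2r,\ \frac1n\sum_{s\le t}\min\Big\{2r,\frac{2t^b}{ms^{b+1}}\Big\}\Big\}\lesssim(1+r)\frac{\Gamma_b(t)}{mn}.$$

Here we used $\sum_{s\ge1}\min\{1,u/s^{b+1}\}\lesssim\min\{u,u^{1/(b+1)}\}$ with $u=t^b/m$. This proves the first claim. It also proves the second if $T\le t_*$, because then $T\asymp H$.

If $T>t_*$, apply the bound at $t=t_*$ and use Lemma 1(ii):

$$\mathbb E|\Delta_T|_1\lesssim(1+r)\Big(\frac{t_*}T\Big)^a\frac{\Gamma_b(t_*)}{mn}+\sum_{t_*<s\le T}\frac{(s/T)^a}{mns}.$$

The last sum is at most $\Lambda_T/(mn)$, and $t_*\asymp H$. ∎

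### B.3 Proof of Lemma 3

Let the nonzero sample be $(0,-1/3)$, and let $I_t$ indicate that it is drawn at step $t$. All iterates have $y=0$ and $z\in[0,2]$. Define $U_0=0$ and

$$U_t=(1-a/t)U_{t-1}+I_t/(3mt).$$

If $\bar z_{t-1}\le5/3$, the projection at step $t$ lowers no $z$-coordinate. Otherwise $t\ge2$ and every $z_t(i)\ge2/3$. Also, $U_t\le1/3$ when $a=1$. Induction therefore gives $\bar z_t\ge\min\{1/3,U_t\}$.

For $a=1$, this lower bound has expectation $1/(3mn)$. For $a=0$, it is at least $\frac13\big(1-\prod_{s\le t}(1-\frac{I_s}{ms})\big)$, whose expectation is

$$\frac13\Big(1-\prod_{s\le t}\Big(1-\frac1{mns}\Big)\Big)\gtrsim\min\Big\{1,\frac{\Lambda_t}{mn}\Big\}.\qquad∎$$

### B.4 Proof of Lemma 4

Place the sample $(-g,0)$ at a node with $\sigma_i=1$, where

$$g=\eta\ell k^{b+1}N^{-b}\le4^b\eta.$$

Here $\eta\le4^{-b}$ is a small constant, on which the implicit constants do not depend.

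By Lemma 1, a difference between runs that use the same samples grows from time $s$ to time $t\le T$ by at most a constant times

$$\begin{cases}(t/s)^b&\text{if }t\le N,\\(N/s)^b(N/t)^a&\text{if }s\le N\le t,\\(s/t)^a&\text{if }N\le s.\end{cases}\tag{6}$$

Indeed, taking $\tau=\lfloor3/\gamma\rfloor$ in Lemma 1, either $N=T$ or $N\asymp t_*$.

**A single draw.** First suppose that the nonzero sample is drawn exactly once, at a step $s\in[k,2k)$. Let $Z_t$ be the iterate before projection, and put $e_t=\min\{1,t/N\}^b$. Comparison with the zero run gives

$$\sum_i\|X_t(i)\|\le\sum_i\|Z_t(i)\|\lesssim\eta\ell e_t.$$

Let $\mu_t=\max_i\|Z_t(i)\|$. We have $\mu_s\lesssim\eta$, and $w_{il}\le2/\ell$ gives $\mu_t\le C\eta e_t+(b/t)\mu_{t-1}$ for $t>s$. Hence

$$\mu_t\lesssim\eta\Big(e_t+\frac{b^{t-s}}{(t-s)!}\Big),\qquad\sum_{t=s+1}^N\frac{\mu_{t-1}}t\lesssim\eta.$$

In particular, $\mu_t\le1$ for small $\eta$.

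Projection multiplies the $y$-coordinate of $Z_t(i)$ by a factor $\varrho\le1$ with $1-\varrho\le\mathrm{dist}(Z_t(i),V)$. For $t>s$, this distance is at most $b\mu_{t-1}/t$, because $(WX_{t-1})(i)\in V$. So $Y_t=(-1)^{t-s}\sum_i\sigma_iy_t(i)$ satisfies $Y_s\ge g/(2s)$ and

$$Y_t\ge(1-\gamma+b/t)Y_{t-1}-C\eta\ell e_t\mu_{t-1}/t.$$

Since $(1-\gamma)^N\ge1/4$, unrolling gives $Y_N\ge C^{-1}\eta\ell-C\eta^2\ell$. Fix $\eta$ so small that $Y_N\gtrsim\eta\ell$.

By $z\ge y^2/2$ and Cauchy–Schwarz, $\bar z_N\ge Y_N^2/(2m\ell)$. As $\mu_t\le1$, projection never lowers a $z$-coordinate. Thus $\bar z_t\ge(1-a/t)\bar z_{t-1}$, and

$$\bar z_t\gtrsim\eta^2\frac\ell m\Big(\frac Nt\Big)^a\qquad(N\le t\le T).\tag{7}$$

**Later draws.** Now condition only on the first draw occurring at step $s\in[k,2k)$. Remove the later draws one at a time, as in B.2. Each step $s'>s$ causes a difference of at most $g/(ms')$, with probability $1/n$. By (6), their total expected effect on $\bar z_t$ is at most a constant times

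$$\frac g{mn}\Big[\Big(\frac Nk\Big)^b\Big(\frac Nt\Big)^a+\Lambda_T\Big]\le\eta\,\frac kn\,\frac\ell m\Big(\frac Nt\Big)^a+\frac{\Lambda_T}{mn}.$$

For large $n_0$, the first term costs at most half of (7). The first draw lies in $[k,2k)$ with probability at least $k/(2n)$. On the complementary event, $\bar z_t\ge0$. Taking expectations proves the lemma. ∎

## C Proofs of Theorems 1 and 2

The upper bounds follow from Lemma 2, Lipschitz continuity, and the trivial bound $2Br$. In the strongly convex case, comparing gradients at the ends of a diameter gives $r\le B/\nu$ in the original units.

For the lower bounds, Lemma 3 and $\tau(P)=1$ give

$$\sup\epsilon_{\rm stab}\gtrsim\min\{1,\Lambda_T/(mn)\}.\tag{8}$$

This suffices if $\Lambda_T\ge mn$ or if $H$ is bounded by a constant. Assume neither holds.

Put $\gamma=3/\tau$, so that $H/4\le N\le H$. Let $\ell$ be the largest even integer not exceeding $\max\{2,\min\{m/2,H^b\}\}$. Split $\ell$ of the nodes into two equal groups. Let $\sigma$ be $1$ on the first group, $-1$ on the second, and $0$ elsewhere.

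Let $W_0$ have entries $2/\ell$ between the two groups, entries $1/(m-\ell)$ among the remaining nodes (if any), and zeros elsewhere. Then

$$W=(1-\gamma)W_0+\gamma P$$

is a mixing matrix with entries at most $2/\ell$, and $W\sigma=-(1-\gamma)\sigma$. Moreover, $\|W^t-P\|_{1\to1}\le2(1-\gamma)^t$, so $\tau(W)\le\tau$.

Choose

$$k=\big\lfloor\min\{n/n_0,\ (H^b/\ell)^{1/(b+1)}\}\big\rfloor.$$

For large $H$, the hypotheses of Lemma 4 hold. Considering $m\ge H^b$ and $m<H^b$ separately shows that $\ell k\gtrsim\Gamma_b(H)$. Therefore

$$\sup\epsilon_{\rm stab}\ge\frac{C^{-1}(H/T)^a\Gamma_b(H)-C\Lambda_T}{mn}.$$

Adding a sufficiently large multiple of (8) completes both proofs. ∎

## D Proofs of Propositions 1 and 2

**Proposition 1.** For $a=0$, the bound of Lemma 2 is nondecreasing in $T$. It therefore passes to convex combinations of the iterates.

For the lower bound, the times $t\in[\sqrt T,T-1]$ carry a constant fraction of the averaging weight. At these times $\Lambda_t\asymp\Lambda_T$ and $t\ge N$, so Lemmas 3 and 4 apply as in Section C. All other times contribute $\bar z_t\ge0$. ∎

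**Proposition 2.** Put $\gamma=4/(m+2)$, and let $\sigma\in\{\pm1\}^m$ indicate the two sides. The nonzero entries of $W$ equal $\gamma/2\le2/m$, and $W\sigma=-(1-\gamma)\sigma$. On the orthogonal complement of $\mathbf 1$ and $\sigma$, the eigenvalue is $\gamma/2$. Hence

$$\|W^t-P\|_{1\to1}\le(1-\gamma)^t+2(\gamma/2)^t,$$

so $\tau(W)\le3/\gamma\lesssim m$. Theorem 2 gives the upper bound.

For the lower bound, apply Lemma 4 with

$$\ell=m,\qquad T=\lfloor1/\gamma\rfloor\ge m/4,\qquad k=\big\lfloor\min\{n/n_0,\ m^{(\kappa-1)/(\kappa+1)}\}\big\rfloor.$$

For large $m$, it gives $\epsilon_{\rm stab}\ge(C^{-1}mk-C)/(mn)\gtrsim k/n$. ∎

## E Proof of Theorem 3

Let $k=\lfloor\min\{n,T^q\}\rfloor$. The parameter will have three blocks. A *clock* $\theta$ opens a gate for about $k$ steps. A *record* $u$ stores the samples drawn while the gate is open. A *code* $h$ turns this record into a single direction, which the network amplifies to constant size.

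### E.1 Construction

**Parameters.** Since $q<q^*$, we can choose $a<a'<b'<b$ with $a'<a+1/2$, and $\mu>1/4$, so that $p=b'(1/q-1)$ satisfies

$$p>1,\qquad(p-\mu)(1-a'/b')>1/2.$$

Let $\varepsilon>0$ be a sufficiently small constant. Implicit constants may depend on $b$ and $q$, but not on $\varepsilon$. We take $k$ large after fixing $\varepsilon$, and $o(\cdot)$ refers to $k\to\infty$, uniformly in $n$ and $T$. Set

$$t_1=k^{1+\mu/b'},\qquad\delta=(t_1/T)^{b'},\qquad\rho=\delta\sqrt k,\qquad g=\delta k^{1-\mu}.$$

Since $(T/k)^{b'}\ge k^p$, we have $\delta\le k^{\mu-p}$. Consequently $k=o(t_1)$, $t_1=o(T)$, and

$$g=o(1),\qquad\frac g{\sqrt k}\Big(\frac Tk\Big)^{a'}\le\rho\Big(\frac T{t_1}\Big)^{a'}=\sqrt k\,\delta^{1-a'/b'}=o(1).\tag{9}$$

**Network.** Label the nodes by $(\sigma_i,\varsigma_i)\in\{\pm1\}^2$. Each node has self-weight $\omega=a'/(4T)$. The edge that flips only $\sigma$ has weight $1-a'/(2k)$, and the edge that flips both signs has weight $a'/(2k)-\omega$. The eigenvectors $\mathbf 1,\sigma,\varsigma,\sigma\varsigma$ have eigenvalues

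$$1,\qquad-(1-2\omega),\qquad1-a'/k+2\omega,\qquad-(1-a'/k).$$

Thus $1-\lambda=2\omega\asymp1/T$. Also $(1-\omega)^T\ge5/8$.

Put $\pi_t(i)=(-1)^t\sigma_i$. Suppose a scalar coordinate obeys $v_t=Wv_{t-1}-(\beta_tv_{t-1}-F_t)/t$, with node-dependent $\beta_t(i)\ge a'/4$. Then $\tilde v_t=\pi_tv_t$ obeys

$$\tilde v_t=(W-\omega\mathbb I)\tilde v_{t-1}+(\beta_t/t-\omega)\tilde v_{t-1}+\pi_tF_t/t.\tag{10}$$

For $t\le T$, all coefficients of $\tilde v_{t-1}$ in (10) are nonnegative.

**Clock profile.** Define

$$\Theta_t=g_0\prod_{s=2}^t\Big(1-\frac{a'}k+\frac{a'}s\Big),$$

with $g_0$ chosen so that its maximum $\Theta_k$ equals $0.96$. The factors are at least $1+a'/(2s)$ for $s\le k/2$, and at most $1-a'/(2k)$ for $s\ge2k$. Hence:

- $\Theta_t=o(1)$ for $t\le\sqrt k$, and in particular $g_0=o(1)$.
- For some integer constant $C_0\ge2$, we have $\Theta_{t-1}\le0.8$ unless $t\in I:=[k/C_0,C_0k]$.
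- $\Theta_{t-1}\ge0.95$ for $k\le t-1\le1.005k$.

**Loss.** A sample is a uniform pair $(\zeta,j)\in\{\pm1\}\times[M]$, where $M=16n^2$. We call $j$ its label. Write $x=(\theta,u,h)$, where $\theta\in\mathbb R$, $u\in\mathbb R^M$, and $h$ is indexed by the nonempty subsets $A\subseteq[M]$. Let $V$ be the unit ball and $x^0=(-1,0,0)$.

Put $\eta=\min\{0.02,(1-|1-a'|)/2\}$. Fix smooth functions as follows, with the last three taking values in $[0,1]$:

- $\psi'(-1)=1$, and $\psi=0$ on $[-1+\eta,\infty)$.
- The gate $G$ is $0$ on $(-\infty,0.9]$ and $1$ on $[0.93,\infty)$.
- $\chi_1$ is $1$ on $[2,3]$ and $0$ outside $[1,4]$.
- $\chi_2$ is $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Let $\phi(s)=e^{-1/s}$ for $s>0$, and $\phi(s)=0$ otherwise. Define

$$\Psi_A(v)=\prod_{j\in A}\sin\phi(v_j)\prod_{j\notin A}\cos\phi(v_j)\ \ge0,$$

$$K(u,h)=\delta\,\chi_1\Big(\frac{\|u\|}\rho\Big)\chi_2\Big(\frac{\|h\|^2}{\delta^2}\Big)\Big\langle h,\Psi\Big(\frac{\sqrt k\,u}{\|u\|}\Big)\Big\rangle,$$

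$$\Phi(u)=\frac{b'}2\|u\|^2-\frac{b'-a'}2(\|u\|-10\rho)_+^2.$$

Let $h_+$ be the coordinatewise positive part, and let $\Pi_j$ keep the coordinates $A\ni j$. The loss is

$$\begin{aligned}f(x;\zeta,j)={}&\frac{a'}2\theta^2+\Phi(u)+\frac{b'}2\|h\|^2\\&-g_0\zeta\psi(\theta)-gG(\theta)u_j-\varepsilon K(u,h)-\varepsilon\|h_+\|^4-\varepsilon\|\Pi_jh_+\|^4.\end{aligned}$$

### E.2 The Assumptions Hold

The vector $\Psi(v)$ is the unit tensor $\bigotimes_j(\cos\phi(v_j),\sin\phi(v_j))$ with one coordinate deleted. Rotating different subsets of its factors by a right angle gives orthonormal tensors.

In a direction $d$, the first derivative of the full tensor has coefficients $\phi'(v_j)d_j$ in this orthonormal family. The second derivative has coefficients

$$-\sum_j\phi'(v_j)^2d_j^2,\qquad\phi''(v_j)d_j^2,\qquad2\phi'(v_j)\phi'(v_l)d_jd_l\quad(j<l).$$

So the first two derivatives of $\Psi$ are bounded independently of $M$.

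In the variables $(u/\delta,h/\delta)$, the support of $K$ has $\|u/\delta\|\ge\sqrt k$ and $\|h/\delta\|\le\sqrt2$. On that set, the cutoffs and the normalization of $u$ also have bounded first and second derivatives. Therefore

$$\|\nabla K\|\lesssim\delta,\qquad\|\nabla^2K\|_{\rm op}\lesssim1.\tag{11}$$

The first line of $f$ is $a'$-strongly convex and $b'$-smooth. On $V$, the second line has an $O(\varepsilon+g+g_0)$-Lipschitz gradient. So $f$ is $a$-strongly convex and $b$-smooth on $V$. Both $f$ and $\nabla f$ vanish at $0$, which gives $f\ge0$ and $\|\nabla f\|\le b$ on $V$.

The derivative $\partial_{u_j}(\Phi-\varepsilon K)$ vanishes when $u_j=0$. By (11), at every point we can thus write

$$\partial_{u_j}(\Phi-\varepsilon K)=\beta u_j\quad\text{with }\beta\in[a'/4,b].\tag{12}$$

### E.3 Reduction to a Good Event

We claim that $|\bar\theta_T|<0.9$ in every run. Suppose $\bar\theta_t\ge0.9$ for some $t\ge2$. All four values $\theta_t(i)$ are then positive, so projection can only have lowered them. Since $\partial_\theta f=a'\theta+o(1)$ on $V$,

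$$\bar\theta_t\le(1-a'/t)\bar\theta_{t-1}+o(1)/t.$$

This implies $\bar\theta_{t-1}\ge\bar\theta_t+a'/(2t)$. Iterating down from $t=T$ would give $\bar\theta_1>1$, which is impossible. The case $\bar\theta_T\le-0.9$ is symmetric.

At the output, the loss therefore depends on the sample only through $-\varepsilon Q_j$, where

$$Q_j=\|\Pi_j(\bar h_T)_+\|^4\ge0.$$

If the label $j$ is absent from $S$, then $u_j$ and all $h_A$ with $A\ni j$ remain zero, so $Q_j=0$. Hence

$$\epsilon_{\rm gen}\ge\varepsilon\Big(\frac1{4n}-\frac1M\Big)\mathbb E\sum_jQ_j\ge\frac\varepsilon{8n}\,\mathbb E\sum_jQ_j.\tag{13}$$

Consider the following event.

1. The $4n$ stored labels are distinct.
2. The numbers of times that the stored samples are drawn during $I$ have sum of squares at most $Ck$.
3. The first sample drawn by each node $i$ has $\zeta=\sigma_i\varsigma_i$.

The first condition has probability at least $1/2$. So does the second, by Markov's inequality, because the expected sum of squares is $O(k+k^2/n)=O(k)$. These two conditions are independent. Given all labels and indices, the third has probability $1/16$. The event thus has probability at least $1/64$.

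From now on we work on this event. We analyze the iteration without projection, and check in E.6 that it stays in $V$. Let $N_j$ be the number of draws of label $j$ during $I$.

### E.4 The Clock

The first step gives $\theta_1=(a'-1)\mathbf 1+g_0\sigma\varsigma$. From this value, the linear recursion with matrices $W-(a'/t)\mathbb I$ has the solution

$$\theta^\circ_t(i)=-\prod_{s=1}^t(1-a'/s)-\pi_t(i)\varsigma_i\Theta_t.$$

The first term lies in $[-|1-a'|,1/2]$, and is $o(1)$ for $t\ge\sqrt k$.

We show that $\theta_t=\theta_t^\circ+o(1)$ for $1\le t\le T$. As long as the error is at most $\eta/2$, the properties of $\Theta$ have two consequences:

- The term $\psi$ is inactive after the first step.
- The gate is active at node $i$ in step $t$ only if $t\in I$ and $\pi_t(i)=\varsigma_i$.

By (12), the coordinates of $u$ grow by at most a constant factor during $I$. Thus, for $t\le C_0k$,

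$$|u_{t,j}(i)|\lesssim gN_j/k,\qquad\|u_t(i)\|\lesssim g/\sqrt k=\rho k^{-\mu}.\tag{14}$$

The only perturbation of the clock is $gG'(\theta)u_j/t$, and it acts only during $I$. Its accumulated effect is $O\big(g^2k^{-1/2}(T/k)^{a'}\big)$, which is $o(1)$ by (9). This closes the induction.

In particular, the gate equals $1$ at node $i$ in step $t$ whenever $\pi_t(i)=\varsigma_i$ and $k\le t-1\le1.005k$.

### E.5 The Record

Let $\mathcal J$ be the set of labels stored at nodes with $\varsigma_i=1$. By (10), (12) and E.4, at all times and nodes,

$$\pi_tu_{t,j}\ge0\quad(j\in\mathcal J),\qquad\pi_tu_{t,j}\le0\quad(j\notin\mathcal J).\tag{15}$$

Put $t_0=C_0k$ and $u^*=\frac14\sum_i\pi_{t_0}(i)u_{t_0}(i)$. Let $\mathcal J^*\subseteq\mathcal J$ consist of the labels drawn while the gate equals $1$. There are $\gtrsim k$ such draws, so Cauchy–Schwarz and $\sum_jN_j^2\lesssim k$ give $|\mathcal J^*|\gtrsim k$.

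Averaging (10) over the nodes gives $u_j^*\gtrsim g/k$ for $j\in\mathcal J^*$. Together with (14), this yields $\|u^*\|\asymp g/\sqrt k$. So $v^*=\sqrt k\,u^*/\|u^*\|$ satisfies

$$v_j^*\gtrsim1\quad(j\in\mathcal J^*),\qquad v_j^*\le0\quad(j\notin\mathcal J).\tag{16}$$

After $t_0$, and while all local records have norm at most $10\rho$,

$$u_t=(W-\tfrac{b'}t\mathbb I)u_{t-1}+\tfrac\varepsilon t\nabla_uK.$$

Expand $u_{t_0}$ in the four eigenvectors of $W$. Without the last term, the solution is

$$\pi_tD_tu^*+O\big(\rho k^{-\mu}(k/t)^{b'}\big),\qquad D_t=\prod_{s=t_0+1}^t(1-2\omega+b'/s)\asymp(t/k)^{b'}.$$

Indeed, the modes $\mathbf 1$ and $\varsigma$ shrink at least as fast as $(t_0/t)^{b'}$. The mode $\sigma\varsigma$ is multiplied by at most $(t/t_0)^{b'}e^{-a'(t-t_0)/k}\lesssim(k/t)^{b'}$.

The quantity $D_t\|u^*\|\asymp\rho(t/t_1)^{b'}$ is increasing. Let $t_2$ and $t_3$ be the first times it reaches $\rho/2$ and $9\rho$. Then $t_2\asymp t_3\asymp t_1$, and $K$ is inactive up to time $t_2$.

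On $[t_2,t_3]$, the remainder above is $O(\delta k^{1/2-2\mu})=o(\delta)$, because $\mu>1/4$. By (11), the accumulated effect of $K$ is $O(\varepsilon\delta)$. Inductively, the norms stay below $10\rho$ on this interval, and

$$u_t(i)=\pi_t(i)D_tu^*+O(\varepsilon\delta)\qquad(t_2\le t\le t_3).\tag{17}$$

For $t\ge t_3$, equations (10) and (15) give the coordinatewise inequality

$$|u_t(i)|\ge\sum_l\big[(W-\omega\mathbb I)^{t-t_3}\big]_{il}\,|u_{t_3}(l)|.$$

The weights sum to at least $5/8$, and each $|u_{t_3}(l)|$ is within $o(\rho)$ of $D_{t_3}|u^*|$. Hence $\|u_t(i)\|>5\rho$, and $K$ is never active again.

Finally, $\|\nabla\Phi(u)\|\le a'\|u\|+10b'\rho$. With (9), this gives

$$\|u_t(i)\|\lesssim\rho(T/t_1)^{a'}=o(1)\qquad(t\le T).$$

### E.6 The Code

We have $h_t=0$ for $t\le t_2$. The term $\varepsilon K$ contributes a gradient of norm $O(\varepsilon\delta)$, and only in steps $t\in(t_2,t_3]$. The other terms contribute $\beta h_A$ to $\partial_{h_A}f$, with

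$$b'-8\varepsilon\|h\|^2\le\beta\le b'.$$

Induction therefore gives

$$\|h_t(i)\|\lesssim\varepsilon\delta(t/t_1)^{b'}=\varepsilon(t/T)^{b'}.\tag{18}$$

For small $\varepsilon$, this norm is below $\delta$ up to time $t_3$, and below $0.1$ throughout.

We can now check that projection is never needed. For $t\le\sqrt k$, we have $u=h=0$ and $|\theta|\le1$. For later $t$, we have $\|x\|^2\le0.98^2+0.1^2+o(1)<1$.

Since $\chi_2$ is locally constant whenever $K$ is active, the force $\varepsilon\nabla_hK$ in step $t$ is the nonnegative vector

$$F_t(i)=\varepsilon\delta\,\chi_1(\|u\|/\rho)\,\Psi(\sqrt k\,u/\|u\|),\qquad u=u_{t-1}(i).$$

**Amplification.** Fix $j\in\mathcal J^*$, and let $e=\Pi_j\Psi(v^*)$. By (16), this nonnegative vector is supported on sets with $j\in A\subseteq\mathcal J$, and

$$1\ge\|e\|^2=\sin^2\phi(v_j^*)\gtrsim1.$$

For these sets, (15) shows that $F_{t,A}(i)=0$ unless $\pi_{t-1}(i)=1$. So (10) gives $-\pi_th_{t,A}=|h_{t,A}|$. Put $Y_t=\frac14\sum_i\langle|h_t(i)|,e\rangle$. Averaging (10) and using (18),

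$$Y_t\ge\Big(1-2\omega+\frac{b'-C(t/T)^{2b'}}t\Big)Y_{t-1}+\frac1{4t}\sum_i\langle F_t(i),e\rangle.$$

By (17), $\chi_1=1$ at all nodes for $\gtrsim t_1$ steps in $(t_2,t_3]$. In these steps, the nodes with $\pi_{t-1}(i)=1$ have $\|\sqrt k\,u/\|u\|-v^*\|\lesssim\varepsilon$. Since $\Psi$ is Lipschitz, they satisfy

$$\langle F_t(i),e\rangle\ge\varepsilon\delta(\|e\|^2-C\varepsilon)\gtrsim\varepsilon\delta.$$

Both $\omega T$ and $\sum_{t\le T}(t/T)^{2b'}/t$ are bounded. Therefore

$$Y_t\gtrsim\varepsilon\delta(t/t_1)^{b'}\gtrsim\varepsilon\qquad(T/2\le t\le T).\tag{19}$$

**Transfer to the average.** Average the update of $h$ over the nodes. Dropping the nonnegative forces from $K$ and from $\|\Pi_lh_+\|^4$, where $l$ is the drawn label, we get the coordinatewise inequality

$$\bar h_t\ge\Big(1-\frac{b'}t\Big)\bar h_{t-1}+\frac\varepsilon t\sum_i\|h_{t-1}(i)_+\|^2\,h_{t-1}(i)_+.$$

Since $h_t=0$ up to time $t_2>b'$, it follows that $\bar h_t\ge0$. Hence $\frac14\sum_i\langle h_t(i)_+,e\rangle\ge Y_t/2$. Using $\|h_+\|\ge\langle h_+,e\rangle$ and Jensen's inequality,

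$$\langle\bar h_t,e\rangle\ge\Big(1-\frac{b'}t\Big)\langle\bar h_{t-1},e\rangle+\frac{4\varepsilon}t\Big(\frac{Y_{t-1}}2\Big)^3.$$

Unrolling over the second half of the run and applying (19) gives $\langle\bar h_T,e\rangle\gtrsim\varepsilon^4$. Thus $Q_j\gtrsim\varepsilon^{16}$ for every $j\in\mathcal J^*$.

There are $\gtrsim k$ such labels on an event of probability at least $1/64$. By (13), $\epsilon_{\rm gen}\gtrsim\varepsilon^{17}k/n$. Since $\varepsilon$ is a constant and $k\asymp\min\{n,T^q\}$, undoing the normalization proves the theorem. ∎
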